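\documentclass[12pt,a4paper]{article}
\usepackage{a4,amsmath,amssymb,mathrsfs,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\pb}{\mathcal{PB}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{ass}{Assumption}[section]

\begin{document}

\title{Rectifiability of the singular set for impulse control of jump-diffusions on almost every domain}
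\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted combined impulse and stochastic control of a jump-diffusion in $\R^d$ up to its exit from an open set, with no assumption on the behaviour at the boundary. The dynamics are Lipschitz and may be arbitrarily degenerate. The payoffs are continuous and satisfy a Lyapunov condition, which is automatic for bounded payoffs and a fixed intervention cost.

For almost every domain, in the sense of a nondegenerate Gaussian measure on defining functions, we prove that the value function is continuous, and that all viscosity solutions of the quasi-variational inequality with the given growth agree with it, outside a countably $(d-1)$-rectifiable set. At almost every point of this set the upper envelope is attained as a one-sided limit, and inside the domain the set is tangent to the diffusion. For problems in which leaving the domain is never rewarded, almost every level of one defining function will do, and almost every singular point is a jump with two traces. Examples show that the singular set can be dense for an open set of domains, and can have positive Lebesgue measure for exceptional ones.
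\end{abstract}

\section{Introduction}

A controller steers a jump-diffusion $X$ by a stochastic control and by impulses, and collects rewards until $X$ leaves an open set $S\subset\R^d$. Seydel \cite{Se} showed that the value function $v$ of this problem is continuous and is the unique viscosity solution of a Hamilton-Jacobi-Bellman quasi-variational inequality (HJBQVI). His theorem presupposes that $v$ takes on its boundary data (condition (E3) there). This is a hypothesis on the unknown. It typically fails if the controller is able and willing to keep $X$ away from the exit, which is the case of a \emph{de facto} state constraint. The paper \cite{Se} closes with the expectation that continuity inside $S$ should persist under state constraints, having noted that jumps out of $S$ are the difficult part.

We ask what is true when nothing at all is assumed at the boundary.\\

\textbf{Quasi-variational inequality. } The equation in question is
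\begin{equation}\tag{QVI}\label{QVI}
\begin{split}
\min\big(-\sup_{\beta\in B}\{\L^\beta u+f^\beta\},\,u-\M u\big)&=0\qquad\text{in }S,\\
\min(u-g,\,u-\M u)&=0\qquad\text{in }\R^d\setminus S,
\end{split}
\end{equation}
where $\L^\beta$ is the discounted generator and $\M$ the intervention operator. The exterior condition is implicit because an impulse may rescue a process that has just left $S$. On $\partial S$ we read (\ref{QVI}) in the relaxed viscosity sense, which is the sense preserved by limits of approximations \cite{BP,BS}.

Two things go wrong without a boundary hypothesis. Jumps and impulses carry a discontinuity from $\part\text{}\!\!\!\!\!\!$\iffalse\fi the boundary into the interior, and no small change of $S$ need remove it (Example \ref{ex_dense}). Moreover, for particular smooth domains, both continuity and uniqueness fail on a set of positive measure (Example \ref{ex_bad}).\\

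\textbf{Contribution. Literature. } We show that the second phenomenon is exceptional, and that the first has a rigid structure. Write $S=\{h<0\}$ and let Assumption \ref{ass} hold (Lipschitz dynamics, continuous payoffs, a Lyapunov condition). For Gaussian-almost every $h$, \emph{all discontinuity and all non-uniqueness is confined to countably many $C^1$ hypersurfaces and an $\Hd$-null set} (Theorem \ref{main}). The upper envelope of the solution is unique everywhere. It is a one-sided limit at $\Hd$-almost every singular point, and inside $S$ no control has noise across the singular set at these points. For \emph{de facto} state constraints it suffices to vary the level of $h$, and we obtain traces on both sides (Theorem \ref{main2}). This is the form in which the expectation of \cite{Se} is correct for such constraints. To our knowledge the rectifiability is new already for degenerate controlled diffusions without jumps and impulses.

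Strong comparison results for the relaxed Dirichlet problem and for state constraints rest on conditions at the boundary, such as nondegeneracy, transversality or an inward pointing control. See Soner \cite{So}, Barles and Perthame \cite{BP}, Katsoulakis \cite{Ka}, Barles and Rouy \cite{BR} and, for integro-differential equations, Barles, Chasseigne and Imbert \cite{BCI}. Probabilistic conditions for continuity are given in \cite{BSY,BaSo}, and Rokhlin \cite{Ro} identifies the value function when strong comparison is assumed.

Less is known when $v$ really is discontinuous. For linear diffusions there is the theory of Stroock and Varadhan \cite{SV}, and for convex first order equations that of Barron and Jensen \cite{BJ}. Bardi and Bottacin \cite{BB} single out an envelope solution for second order equations. The closest structure results we know concern deterministic minimum time functions and use an exterior sphere condition on the hypograph \cite{MNV}.

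Our proof has three steps. First, an inf-convolution with a \emph{logarithmic} penalty smooths a supersolution with an error that does not depend on any modulus of continuity. Second, we move the boundary outwards where continuing is clearly better than stopping, and inwards where it is not. After a move of size $t$, the smallest solution nearly dominates the largest solution of the unmoved problem, even if the starting point is also moved by a distance of order $t$. Third, this cone property places the singular pairs $(h,x)$ on countably many Lipschitz hypersurfaces, which we slice by the coarea formula.

Several ingredients are borrowed. Smooth majorants go back to Fleming and Vermes \cite{FV}, and the mollification of supersolutions to Krylov \cite{Kr}. The use of strict supersolutions for impulse control is taken from K.~Ishii \cite{Is} and \cite{Se}. Logarithmic distances are familiar from the work of Crippa and De Lellis \cite{CD} on flows. Covering cone-supported sets by Lipschitz hypersurfaces is classical, see \cite{Za}.\\

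\textbf{Contents. } Section \ref{sec_model} states the model, the results and the examples. Section \ref{sec_ex} constructs a solution and two functions that enclose $v$ and all solutions. Section \ref{sec_un} contains the regularisation, the comparison across domains and the proofs of the main theorems. The geometric lemma is proved in the appendix.

\textbf{Notation. } $B_r(x)$ is an open ball, and $u^*$, $u_*$ are the upper and lower semicontinuous (usc, lsc) envelopes of $u$. We say that $\varphi$ \emph{touches} $u$ from above at $x$ if $\varphi\ge u$ on all of $\R^d$ and $\varphi(x)=u(x)$, and likewise from below. We put $\varpi_x(y)=|y-x|^2/(1+|y-x|^2)$. A set is \emph{countably $(d-1)$-rectifiable} if countably many $C^1$ hypersurfaces cover it up to a set of Hausdorff measure $\Hd$ zero; for $d=1$ this means countable. Such a set has a normal line $\Hd$-a.e. A function $u$ has \emph{trace $m$ at $x$ from the side $n$} if, for each $\theta\in(0,1)$, $u(y)\to m$ as $y\to x$ with $\langle y-x,n\rangle>\theta|y-x|$.

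\section{Model and main result}\label{sec_model}

Take a filtered probability space satisfying the usual conditions. It carries a Brownian motion $W$ and an independent Poisson random measure $N$ with L\'evy measure $\nu$, and we put $\overline N(dz,dt)=N(dz,dt)-1_{|z|<1}\nu(dz)dt$. A control $\alpha$ consists of a predictable process $\beta$ with values in $B$, stopping times $\tau_1\le\tau_2\le\dots$ tending to infinity, and $\mathcal F_{\tau_j}$-measurable impulses $\zeta_j\in Z$. The state starts at $x$ and follows
\[
dX_t=\mu(X_{t-},\beta_t)\,dt+\sigma(X_{t-},\beta_t)\,dW_t+\int\ell(X_{t-},\beta_t,z)\,\overline N(dz,dt)
\]
between impulses. The $j$-th impulse moves it from $\check X_j$ to $\Gamma(\check X_j,\zeta_j)$. Here $\check X_j$ includes any jump of the noise and any earlier impulse at time $\tau_j$. As in \cite{Se}, $X_t$ is the state after all impulses at time $t$.

For a continuous function $h$ let $S=\{h<0\}$ and $\tau=\inf\{t\ge0:X_t\notin S\}$. The value function is
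\[
v(x)=\sup_\alpha\E\Big[\int_0^\tau e^{-\rho t}f(X_t,\beta_t)\,dt+e^{-\rho\tau}g(X_\tau)1_{\tau<\infty}+\sum_{\tau_j\le\tau,\ \tau_j<\infty}e^{-\rho\tau_j}K(\check X_j,\zeta_j)\Big].
\]
The supremum runs over the controls for which this expectation is finite when $f,g,K$ are replaced by their negative parts. With $f^\beta=f(\cdot,\beta)$, and the coefficients taken at $(x,\beta)$, put
\begin{align*}
\L^\beta u(x)&=\tfrac12\tr(\sigma\sigma^TD^2u(x))+\langle\mu,\nabla u(x)\rangle-\rho u(x)\\
&\qquad+\int\big[u(x+\ell)-u(x)-\langle\nabla u(x),\ell\rangle1_{|z|<1}\big]\,\nu(dz),\\
H[u]&=-\sup_{\beta\in B}\{\L^\beta u+f^\beta\},\qquad
\M u(x)=\sup_{\zeta\in Z}\{u(\Gamma(x,\zeta))+K(x,\zeta)\}.
\end{align*}

\textbf{Assumptions and main result. } The following is in force throughout.

\begin{ass}\label{ass}
\begin{enumerate}[(V1)]
\item $B$ and $Z$ are non-empty compact metric spaces, and $\rho>0$. The functions $\mu,\sigma,f,g,\Gamma,K$ are continuous, and $\ell$ is Borel and continuous in $(x,\beta)$.
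\item $\mu,\sigma,\Gamma$ are Lipschitz in $x$, uniformly in $\beta$ and $\zeta$. Further, $|\ell(0,\beta,z)|\le C|z|$ and $|\ell(x,\beta,z)-\ell(y,\beta,z)|\le C|z||x-y|$.
\item For some $p>0$, $\int_{|z|\ge1}|z|^p\nu(dz)<\infty$ and $|K(x,\zeta)|\le C(1+|x|^p)$. We write $\pb$ for the functions bounded in modulus by a multiple of $1+|x|^p$.
\item There are $\kappa>0$ and $W_0,W_1\in C^2\cap\pb$, with $W_1/W_0\to\infty$ at infinity, such that on $\R^d$, for $i=0,1$ and all $\beta$,
\[
\L^\beta W_i+|f^\beta|\le-\kappa,\qquad W_i\ge|g|+\kappa,\qquad W_i\ge\M W_i+\kappa .
\]
\end{enumerate}
\end{ass}

By dominated convergence, $\L^\beta\varphi(x)$ is continuous in $(x,\beta)$ for $\varphi\in C^2\cap\pb$. Solutions are sought in the class $\G$ of functions bounded in modulus by a multiple of $W_0$.

\begin{definition}[Viscosity solution]\label{def}
A function $u\in\G$ is a subsolution of (\ref{QVI}) if, whenever $\varphi\in C^2\cap\pb$ touches $u^*$ from above at $x$, at least one of the following holds at $x$:
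\[
h\le0\text{ and }H[\varphi]\le0;\qquad h\ge0\text{ and }u^*\le g;\qquad u^*\le\M u^*.
\]
It is a supersolution if $u_*\ge\M u_*$ on $\R^d$, $u_*\ge g$ on $\{h>0\}$, and, whenever $\varphi\in C^2\cap\pb$ touches $u_*$ from below at $x$, at least one of the following holds at $x$:
\[
h\le0\text{ and }H[\varphi]\ge0;\qquad h\ge0\text{ and }u_*\ge g.
\]
A solution is a function that is both.
\end{definition}

To give a meaning to ``almost every domain'', let $\EE$ be a separable Banach space of locally Lipschitz functions on $\R^d$ with two properties:
\begin{itemize}
\item convergence in $\EE$ implies locally uniform convergence;
\item for any two disjoint compact sets, some element of $\EE$ is positive on one and negative on the other.
\end{itemize}
One may take $C_0^m(\R^d)$ for any $m\ge1$, or a suitable space of analytic functions. Let $\mathbb G$ be any Gaussian measure on $\EE$ with full support.

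\begin{theorem}[Structure of the singular set]\label{main}
Let Assumption \ref{ass} hold and let $h_0$ be locally Lipschitz. For $\mathbb G$-almost every $k\in\EE$, the problem with $h=h_0+k$ has the following properties.
\begin{enumerate}[(i)]
\item $v^*$ is a solution of (\ref{QVI}), and $u^*=v^*$ for every solution $u$. In particular there is exactly one usc solution.
\item There is a countably $(d-1)$-rectifiable set $\Sigma$ such that
\[
u^*\le v\le w_*\qquad\text{on }\R^d\setminus\Sigma
\]
for every subsolution $u$ and every supersolution $w$. At each point outside $\Sigma$, the function $v$ and all solutions are continuous and coincide.
\item At $\Hd$-a.e.\ $x\in\Sigma$ there is a unit normal $n(x)$ to $\Sigma$ such that $v$ and all solutions have trace $v^*(x)$ from the side $n(x)$. If moreover $x\in S$, then $\sigma(x,\beta)^Tn(x)=0$ for all $\beta\in B$.
\end{enumerate}
\end{theorem}

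\begin{theorem}[De facto state constraints]\label{main2}
Let Assumption \ref{ass} hold and let $h_0$ be locally Lipschitz. Suppose that some $\chi\in C^2\cap\G$ satisfies
\begin{equation}\label{SC}
H[\chi]\le0\text{ and }\chi\le g\text{ on }\R^d,\qquad\chi=g\text{ on }\{h_0>0\}.
\end{equation}
Then (i)--(iii) hold with $h=h_0-r$ for Lebesgue-almost every $r>0$. In addition, for almost every $r>0$, every solution has $u_*=v_*$, and at $\Hd$-a.e.\ $x\in\Sigma$ the function $v$ and all solutions have trace $v_*(x)<v^*(x)$ from the side $-n(x)$.
\end{theorem}

Condition (\ref{SC}) says that leaving is never rewarded. It holds with $\chi=0$ if $f,g\ge0$ and $g=0$ on $\{h_0>0\}$, as in problems that end at ruin.

\begin{corollary}\label{cor}
Let $h$ be such that (ii) holds. Let $|u_j|\le CW_0$, and suppose that the upper and lower half-relaxed limits of $(u_j)$ are a subsolution and a supersolution, respectively. Then $u_j(x_j)\to v(x)$ whenever $x_j\to x\notin\Sigma$.
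\end{corollary}

This is immediate from (ii). Its hypothesis is what the argument of Barles and Souganidis \cite{BS} delivers for monotone, stable and consistent approximations.\\

\textbf{Discussion of the assumptions. } Condition (V4) is a global form of the strict supersolution hypothesis of \cite{Se}. It holds whenever $f,g$ are bounded and $K\le-k_0<0$. Indeed, by (V2) and (V3), both $\L^\beta\log(1+|x|^2)$ and the increase of $\log(1+|x|^2)$ under an impulse are bounded above. So one can take a large constant for $W_0$, and $W_1=W_0+c\log(1+|x|^2)$ with $c$ small.

Our setting differs from \cite{Se} in a few respects. We admit controls that are not Markov. We require a Lipschitz map $\Gamma$ and a fixed set $Z$, so state-dependent transaction sets must be parametrised through $\Gamma$. We treat the elliptic problem; time may be one of the coordinates, and $S$ is then a space-time domain which is perturbed as such.

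The following examples show that the theorems are sharp in three ways. In all of them $\rho=1$.

\begin{example}[The singular set can be dense]\label{ex_dense}\rm
Let $X_t=x-Y_te_1$, where $Y$ is a compound Poisson process whose jump law is carried by the rationals in $(0,1)$ and charges each of them. Let $f=1$, $g=0$, $\Gamma(x,\zeta)=x$ and $K=-1$. For every $h$ that is uniformly $C^1$-close to $-x_1$,
\[
v(x)=\sum_{q\in\mathbb Q,\ q\ge0}m_q1_S(x-qe_1),\qquad m_q=\int_0^\infty e^{-t}\,\mathbb P(Y_t=q)\,dt>0.
\]
Thus $v$ jumps across each hypersurface $\partial S+qe_1$. For an open set of domains, $\Sigma$ is therefore dense in $S$ and has infinite $\Hd$-measure in every ball of $S$.
\end{example}

\begin{example}[Exceptional domains exist]\label{ex_bad}\rm
Let $S=\{x_1<0\}$, $\mu=\sigma=\ell=f=0$, $g=2$ and $K=-1$. Let $F\subset\{x_1\le-2\}$ be any compact nowhere dense set. Put $\Gamma(x,\zeta)=-\gamma(x)e_1$, where $\gamma:\R^d\to[0,1]$ is smooth and Lipschitz with zero set $F$. Then $v=1_F+2\cdot1_{S^c}$. Both $v$ and $2\cdot1_{S^c}$ are usc solutions, as one reads off Definition \ref{def} with $h=x_1$. So continuity and uniqueness fail on $F$, which may have positive measure.
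\end{example}

\begin{example}[Levels do not suffice without (\ref{SC})]\label{ex_cyl}\rm
Let $x=(t,y)\in\R^2$ move with velocity $(1,0)$, and let $h=y-r$ with $|r|<1$. Let $f=0$, and let $g=g(t)\ge0$ be supported in $[1,2]$ with $g(3/2)=e^3$. Take $Z=[-1,1]$, $\Gamma=(t,\zeta)$ and $K=-1-g(t)$. Put $G(t)=\sup_{s\ge t}e^{t-s}g(s)$, and define $u=G$ on $\{y=r\}$ and $u=(G-1-g)^+$ elsewhere.

Then $u$ is a subsolution. Off the line $\{y=r\}$, either $u=\M u$ or $u$ vanishes locally. On the line, either $G=g$ or $G'=G$ locally. Also $w=g\,1_{\{y>r\}}$ is a supersolution, with $\M w=-1$. But $u>w$ on the open set $\{0<t<1,\ y<r\}$. So comparison fails for every one of these cylinders.
\end{example}

\section{Existence}\label{sec_ex}

In this section $h$ is any continuous function. Call $\phi\in C^2\cap\G$ a \emph{majorant} for $h$ if $\phi\le W_0$ and
\begin{equation}\label{maj}
H[\phi]\ge0\text{ on }\{h\le0\},\qquad\phi\ge g\text{ on }\{h\ge0\},\qquad\phi\ge\M\phi\text{ on }\R^d .
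\end{equation}
The function $W_0$ is a majorant, and every majorant is a supersolution. Define
\[
\ov_h=\inf\{\phi:\phi\text{ a majorant}\},\qquad\uv_h=\inf\{w_*:w\text{ a supersolution}\}.
\]
Then $\ov_h$ is usc and $\uv_h\le\ov_h\le W_0$.

\begin{lemma}\label{lem_bounds}
\begin{enumerate}[(i)]
\item If $\chi\in C^2\cap\G$ satisfies $H[\chi]\le0$ and $\chi\le g$ on $\R^d$, then $\uv_h\ge\chi$. In particular $\uv_h\ge-W_0$.
\item Every subsolution satisfies $u^*\le\ov_h$.
\end{enumerate}
\end{lemma}

\pf (i): Let $w$ be a supersolution and $\eps>0$. The function $w_*-\chi+\eps W_1$ tends to $+\infty$ at infinity, so it has a minimum $c$, attained at some $x$. Then $\varphi=\chi-\eps W_1+c$ touches $w_*$ from below at $x$. If $c<0$, then $H[\varphi](x)<0$ and $w_*(x)<g(x)$, which is impossible. Now let $\eps\to0$.

(ii): Let $\phi$ be a majorant. The function $\phi_\eps=(1-\eps)\phi+\eps W_1$ satisfies the three inequalities (\ref{maj}) with margin $\eps\kappa$, and $u^*-\phi_\eps$ attains its maximum $c$. If $c>0$, then all three alternatives in Definition \ref{def} fail for the test function $\phi_\eps+c$. Now let $\eps\to0$. \eop

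\begin{proposition}\label{prop_perron}
The functions $\uv_h$ and $\ov_h$ are supersolutions. Moreover, $\uv_h$ is lsc and is a solution.
\end{proposition}

\pf We follow Perron's method \cite{CIL}. Let $w$ be the lsc envelope of the infimum of a family of lsc supersolutions that contains $W_0$. Then $|w|\le W_0$. Each member of the family dominates the lsc function $w(\Gamma(\cdot,\zeta))+K(\cdot,\zeta)$, so $w\ge\M w$. Likewise $w\ge g$ on $\{h>0\}$.

Let $\varphi$ touch $w$ from below at $x$. Choose members $w_j$ and points $y_j\to x$ with $w_j(y_j)\to w(x)$. For fixed $\eps>0$ and large $j$, the function $w_j-\varphi+\eps\varpi_x$ has a global minimum at a point $x_j$. We have $x_j\to x$, and the minimal values tend to $0$. Apply Definition \ref{def} at $x_j$, and let $j\to\infty$ and then $\eps\to0$. This shows that $w$ is a supersolution. Hence $\uv_h$ and $\ov_h$ are supersolutions, and $\uv_h=(\uv_h)_*$ by minimality.

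Now write $w=\uv_h$. Suppose that $\varphi$ touches $w^*$ from above at $x$ and that all three subsolution alternatives fail. They still fail after adding $\eps\varpi_x$ to $\varphi$ with $\eps$ small, and we do so. The function $\M w^*$ is usc because $Z$ is compact. So there are $r,\eta>0$ such that $\varphi-\eta>w$ outside $B_r(x)$, while on $B_r(x)$
\[
\varphi-\eta\ge\M w^*,\qquad H[\varphi-\eta]\ge0\text{ where }h\le0,\qquad\varphi-\eta\ge g\text{ where }h\ge0 .
\]
Then $\min(w,\varphi-\eta)$ is a supersolution. It is smaller than $w$ at some points near $x$, which contradicts minimality. \eop

\begin{proposition}\label{prop_value}
$\uv_h\le v\le\ov_h$.
\end{proposition}

\pf \textbf{Upper bound. } Let $\phi_\eps$ be as in the proof of Lemma \ref{lem_bounds}; it is bounded below. Fix an admissible control and put
\[
Y_t=e^{-\rho(t\wedge\tau)}\phi_\eps(X_{t\wedge\tau})+\int_0^{t\wedge\tau}e^{-\rho s}f(X_s,\beta_s)\,ds+\sum_{\tau_j\le t\wedge\tau}e^{-\rho\tau_j}K(\check X_j,\zeta_j).
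\]
By It\^o's formula and (\ref{maj}), $Y_t-\phi_\eps(x)$ is at most a local martingale starting at $0$. By admissibility, $Y$ is bounded below by an integrable random variable. Hence $\E Y_t\le\phi_\eps(x)$. Since $\phi_\eps(X_\tau)\ge g(X_\tau)$ on $\{\tau<\infty\}$, Fatou's lemma bounds the payoff by $\phi_\eps(x)$. Let $\eps\to0$.

\textbf{Lower bound. } We construct a supersolution below $v$. Let $w_0$ be the payoff of a fixed constant control without impulses. It\^o's formula and (V4) show that this control is admissible and that $|w_0|\le W_0$. Also $w_0=g$ on $S^c$. Enumerate as $T_1,T_2,\dots$ the operators
\[
u\mapsto u(\Gamma(\cdot,\zeta))+K(\cdot,\zeta),\qquad
u\mapsto\E^x\Big[\int_0^\theta e^{-\rho t}f(X_t,\beta)\,dt+e^{-\rho\theta}u(X_\theta)\Big].
\]
Here $\zeta$ and the constant control $\beta$ run through countable dense sets, and $\theta=1\wedge\inf\{t:X_t\notin S\cap B_r(x)\}$ with rational $r\in(0,1]$. Put
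\[
w_j=\max(w_{j-1},T_1w_{j-1},\dots,T_jw_{j-1}).
\]

Each $w_j$ is Borel. It is the payoff of the control that selects the first maximal term, carries out the corresponding step, and continues with the control for $w_{j-1}$. This control is admissible. Indeed, it has at most $j$ steps, and by (V2) and (V3) each step preserves the finiteness of $p$-th moments; the running reward is controlled by (V4). Thus $w=\lim w_j$ satisfies $-W_0\le w\le v\le W_0$ and $w\ge g$ on $S^c$. By monotone convergence $w\ge T_iw$ for all $i$. Lower semicontinuity and density then give $w_*\ge\M w_*$.

Suppose that $\varphi$ touches $w_*$ from below at $x$ and that both supersolution alternatives fail. Then $h(x)\le0$, and $\L^\beta\varphi(x)+f^\beta(x)>0$ for some $\beta$ in the dense set. If $h(x)=0$, then also $\varphi(x)<g(x)$. Subtract a small multiple of $\varpi_x$ from $\varphi$. We then find $c>0$ and a rational $r\in(0,1]$ with
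\[
\L^\beta\varphi+f^\beta\ge c\text{ on }B_{2r}(x),\qquad w-\varphi\ge c\text{ outside }S\cap B_{r/2}(x).
\]
For $y\in B_{r/2}(x)$, Dynkin's formula yields
\[
(w-\varphi)(y)\ge\E^y\Big[\int_0^\theta ce^{-\rho t}dt+e^{-\rho\theta}(w-\varphi)(X_\theta)\Big]\ge ce^{-\rho}.
\]
This contradicts $w_*(x)=\varphi(x)$. So $w$ is a supersolution, and $\uv_h\le w\le v$. \eop

Thus $v$ and all solutions lie between the lsc function $\uv_h$ and the usc function $\ov_h$. The singular set of the main theorems will be
\[
\Sigma=\{\uv_h<\ov_h\}.
\]

\section{Uniqueness}\label{sec_un}

\subsection{Preliminaries}

The usual quadratic inf-convolution produces an error that depends on the modulus of continuity of the function. We need a bound that is uniform over all bounded lsc functions. A logarithmic penalty provides it, because a Lipschitz map raises the logarithm of a distance by at most a constant.

\begin{lemma}[Regularisation]\label{lem_reg}
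Let $Q$ be a closed ball, let $A,\eps_1>0$, and let $a:\R^d\times B\to[0,\infty)$ and $b:\R^d\times Z\to[0,\infty)$ be continuous. There are $N\ge1$ and $\eta_0\in(0,1/N]$ with the following property.

Let $u:\R^d\to[-A,0]$ be lsc, vanish outside $Q$, and satisfy $u(\Gamma(y,\zeta))-u(y)\le b(y,\zeta)$ for all $y,\zeta$. Let $O\subset\R^d$ be such that $\L^\beta\varphi(y)\le a(y,\beta)$ for all $\beta$ whenever a bounded $\varphi\in C^2$ touches $u$ from below at $y\in O$. Then for each $\eta\in(0,\eta_0)$ there is $u^\sharp\in C_c^\infty(\R^d)$ with values in $[-A,0]$ such that, for all $x,\zeta,\beta$,
\begin{enumerate}[(i)]
\item $\inf_{B_{N\eta}(x)}u\le u^\sharp(x)\le u(y)+\eps_1$ whenever $|y-x|\le\eta$;
\item $u^\sharp(\Gamma(x,\zeta))-u^\sharp(x)\le b(x,\zeta)+\eps_1$;
\item $\L^\beta u^\sharp(x)\le a(x,\beta)+\eps_1$ if $B_{N\eta}(x)\subset O$.
\end{enumerate}
\end{lemma}

\pf Below, $C$ depends only on $\nu$ and on the constants in (V2). Let $\delta>0$ and put
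\[
\Theta(\xi)=\delta\log(1+|\xi|^2/\eta^2),\qquad\hat u(x)=\min_y\{u(y)+\Theta(x-y)\}.
\]
For $\xi\in\R^d$ write $R=(\eta^2+|\xi|^2)^{1/2}$ and $P=\nabla\Theta(\xi)=2\delta\xi/R^2$. From $\log(1+s)\le s$ and from $\eta^2+|\xi+\Delta|^2\le(R+|\Delta|)^2$ we get
\begin{equation}\label{theta}
\Theta(\xi+\Delta)-\Theta(\xi)\le\min\big\{\langle P,\Delta\rangle+\delta|\Delta|^2/R^2,\ 2\delta\log(1+|\Delta|/R)\big\}.
\end{equation}
So $\hat u$ is semiconcave. It is Lipschitz with constant $\delta/\eta$, and $-A\le\hat u\le0$. Let $u^\sharp$ be the convolution of $\hat u$ with a smooth probability density supported in $B_\eta(0)$. Then $|u^\sharp-\hat u|\le\delta$.

A minimiser $y$ for $\hat u(x)$ has $\Theta(x-y)\le A$, so $|x-y|\le\eta e^{A/(2\delta)}$. Put $N=2+e^{A/(2\delta)}$. Then (i) holds with error $2\delta$. If $\dist(x,Q)>1$, then $u^\sharp(x)=0$ is a global maximum, and (ii), (iii) hold because $a,b\ge0$. So assume $\dist(x,Q)\le1$. Choose $\eta_0$ so small that $a$ and $b$ vary by at most $\delta$ when such an $x$ is moved by $N\eta_0$.

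\textbf{Proof of (ii). } Let $y$ be a minimiser for $x$. Since $\Gamma$ is Lipschitz,
\begin{align*}
\hat u(\Gamma(x,\zeta))&\le u(\Gamma(y,\zeta))+\Theta(\Gamma(x,\zeta)-\Gamma(y,\zeta))\\
&\le u(y)+b(y,\zeta)+\Theta(x-y)+C\delta=\hat u(x)+b(y,\zeta)+C\delta .
\end{align*}
This gives (ii) with error $C\delta$.

\textbf{Proof of (iii). } By Alexandrov's theorem, $\hat u$ is twice differentiable at almost every $x'\in B_\eta(x)$. Fix such a point, with Hessian $X$. Let $y\in O$ be a minimiser for $x'$, and let $\xi=x'-y$. With $R,P$ as above we have
\[
\nabla\hat u(x')=P,\qquad|P|\le2\delta/R,\qquad|x-y|\le2R.
\]
Put $c=\delta/R^2$. For all vectors $e,e'$, the definition of $\hat u$ gives
\begin{equation}\label{incr}
\hat u(x'+e)-\hat u(x')\le u(y+e')-u(y)+\Theta(\xi+e-e')-\Theta(\xi).
\end{equation}
Taking $e'=0$ shows $X\le2cI$. Hence $e\mapsto\frac12\langle Xe,e\rangle-2c|e-e'|^2$ is strictly concave. Its maximiser is linear in $e'$, and its maximum is a quadratic form $\frac12\langle Ye',e'\rangle$. Thus
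\begin{equation}\label{XY}
\langle Xe,e\rangle\le\langle Ye',e'\rangle+4c|e-e'|^2\qquad\text{for all }e,e'.
\end{equation}
Inserting the maximiser into (\ref{incr}) and using (\ref{theta}), we find
\[
u(y+e')\ge u(y)+\langle P,e'\rangle+\tfrac12\langle Ye',e'\rangle+o(|e'|^2).
\]

For $\theta>0$ there is therefore a bounded $\varphi\in C^2$ that touches $u$ from below at $y$, with gradient $P$ and Hessian $Y-\theta I$ there. The lsc function $u-\varphi\ge0$ is an increasing limit of nonnegative functions $\varphi_j\in C_c^\infty(\R^d\setminus\{y\})$. Test $u$ with $\varphi+\varphi_j$, and let $j\to\infty$ and then $\theta\to0$. With the coefficients taken at $(y,\beta)$, monotone convergence gives
\begin{multline}\label{pointwise}
\tfrac12\tr(\sigma\sigma^TY)+\langle\mu,P\rangle-\rho u(y)\\
+\int\big[u(y+\ell)-u(y)-\langle P,\ell\rangle1_{|z|<1}\big]\nu(dz)\le a(y,\beta).
\end{multline}

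Let $\L_x^\beta$ be the operator whose coefficients are frozen at $(x,\beta)$. We compare $\L_x^\beta\hat u(x')$ term by term with the left side of (\ref{pointwise}).
\begin{itemize}
\item By (\ref{XY}), applied to the columns of $\sigma$, the diffusion term is larger by at most $Cc|x-y|^2\le C\delta$.
\item The drift term is larger by at most $C|P||x-y|\le C\delta$.
\item The discount term is not larger, since $\hat u(x')\ge u(y)$.
\item For the jumps use (\ref{incr}) and (\ref{theta}) with $e=\ell(x,\beta,z)$ and $e'=\ell(y,\beta,z)$. The integrand is larger by at most $C\delta|z|^2$ for $|z|<1$, and by at most $2\delta\log(1+C|z|)$ for $|z|\ge1$.
\end{itemize}
Hence $\L_x^\beta\hat u(x')\le a(x,\beta)+C\delta$ for almost every $x'\in B_\eta(x)$.

Now average over $x'$ against the mollifier. The singular part of $D^2\hat u$ is negative semidefinite. By semiconcavity the jump integrand is bounded above by a multiple of $|z|^2\wedge1$, so the order of integration may be changed. We obtain $\L^\beta u^\sharp(x)\le a(x,\beta)+C\delta$. Choosing $\delta$ at the outset with $C\delta\le\eps_1$ completes the proof. \eop

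\subsection{A comparison result}

We now compare the problems on two domains $\{h<0\}$ and $\{h'<0\}$. Fix $\eps\in(0,1)$. Let $Q$ be a closed ball outside which $\eps W_1\ge2W_0$, and let $A=1+2\max_QW_0$. \emph{These depend only on $\eps$.} Given a majorant $\phi$ for $h$, put
\begin{equation}\label{setup}
\begin{gathered}
w=(1-\eps)\uv_{h'}+\eps W_1,\qquad u=\min(w+3\eps-\phi,\,0),\\
a=(\L^\beta\phi+f^\beta)^-,\qquad b=\phi-\phi\circ\Gamma-K,\\
O=\{u=0\}\cup\{h'<0\}\cup\{\phi\le g+3\eps\}.
\end{gathered}
\end{equation}
Note that $a$ and $b$ do not depend on $h'$, and that
\begin{equation}\label{wclose}
|w-\uv_{h'}|\le\eps(W_0+W_1).
\end{equation}

\begin{lemma}\label{lem_glue}
The objects in (\ref{setup}) satisfy the hypotheses of Lemma \ref{lem_reg}. Let $u^\sharp$ be given by that lemma, with $\eps_1\le\kappa$, and let $s\in(0,1]$. Suppose that
\begin{equation}\label{twoconds}
B_{N\eta}(x)\subset O\ \text{ whenever }h(x)\le0,\qquad\phi+su^\sharp\ge g\ \text{ on }\{h\ge0\}.
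\end{equation}
Then $\ov_h\le\phi+su^\sharp+\eps_1(2W_0+A)/\kappa$.
\end{lemma}

\pf Since $w-\phi\ge\eps W_1-2W_0$, the lsc function $u$ vanishes outside $Q$ and is at least $-A$. By (V4) and Proposition \ref{prop_perron}, $w\ge\M w$, and $w$ satisfies the supersolution alternatives for $h'$.

The inequality $u(\Gamma(y,\zeta))-u(y)\le b(y,\zeta)$ is trivial if $u(y)=0$. Otherwise it follows from $w\ge\M w$.

Let $\varphi$ touch $u$ from below at $y\in O$. If $u(y)=0$, then $\varphi$ has the global maximum $0$ at $y$, so $\L^\beta\varphi(y)\le0$. If $u(y)<0$, then $\phi+\varphi-3\eps$ touches $w$ from below at $y$. In this case $h'(y)<0$, or else $w(y)<\phi(y)-3\eps\le g(y)$. Either way $H[\phi+\varphi-3\eps](y)\ge0$, and hence $\L^\beta\varphi(y)\le a(y,\beta)$. This proves the first claim.

On $\{h\le0\}$ we have $\L^\beta\phi+f^\beta=-a$. By Lemma \ref{lem_reg} (iii),
\[
\L^\beta(\phi+su^\sharp)+f^\beta\le-a+s(a+\eps_1)\le\eps_1\qquad\text{on }\{h\le0\}.
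\]
In the same way (ii) gives $\M(\phi+su^\sharp)\le\phi+su^\sharp+\eps_1$. With $\theta=\eps_1/\kappa$, the function $(1-\theta)(\phi+su^\sharp)+\theta W_0$ is therefore a majorant for $h$. The estimate follows because $\phi\ge-W_0$. \eop

The next result is the core of the paper. It reverses the inequality $\uv\le\ov$, up to a small error, on an open cone of perturbations of the domain \emph{and} of the starting point.

\begin{proposition}[Comparison across domains]\label{prop_cone}
Let $h$ be locally Lipschitz, $x_0\in\R^d$ and $q<\ov_h(x_0)$. There are disjoint compact sets $C_+,C_-$ and constants $c,t_0>0$ such that $\uv_{h'}(x')>q$ whenever $h'$ is continuous and, for some $t\in(0,t_0)$,
\[
h'\ge h+t\text{ on }C_+,\qquad h'\le h-t\text{ on }C_-,\qquad|x'-x_0|\le ct .
\]
\end{proposition}

\pf \textbf{Step 1: choice of constants. } Put $V=\ov_h(x_0)$. Choose $\eps\in(0,1)$ such that
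\[
V-6\eps-\eps(W_0+W_1)>q\qquad\text{on }B_1(x_0).
\]
This fixes $Q$ and $A$. Put $s=\eps/A$, and choose a majorant $\phi$ with $\phi(x_0)\le V+s\eps/2$. Next choose $\eps_1\le\min(\eps,\kappa)$ with $\eps_1(2W_0(x_0)+A)/\kappa\le s\eps/2$. Lemma \ref{lem_reg} provides $N$ and $\eta_0$, independent of $h'$. Define
\[
C_+=Q\cap\{\phi\le g+2\eps\},\qquad C_-=Q\cap\{\phi\ge g+3\eps\}.
\]
Let $\lambda\ge1$ be a Lipschitz constant of $h$ on $\{\dist(\cdot,Q)\le2\}$, and put $c=1/(2\lambda N)$ and $\eta=ct$. Take $t_0$ so small that, for $t<t_0$:
\begin{itemize}
\item $\eta<\eta_0$;
\item $\phi-g$ oscillates by at most $\eps$ on $B_{N\eta}(x)$ when $\dist(x,Q)\le1$;
\item $\phi(x')\ge\phi(x_0)-\eps$ when $|x'-x_0|\le\eta$.
\end{itemize}

\textbf{Step 2: verification of (\ref{twoconds}). } If $\dist(x,Q)>1$, then $u=0$ on $B_{N\eta}(x)$, and both conditions hold at $x$. So let $\dist(x,Q)\le1$ and $y\in B_{N\eta}(x)$. Then $|h(y)-h(x)|\le t/2$.

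Suppose $h(x)\le0$. If $y\in C_-$, then $h'(y)\le h(y)-t<0$. If $y\notin C_-$, then $u(y)=0$ or $\phi(y)<g(y)+3\eps$. In all cases $y\in O$.

Suppose $h(x)\ge0$. If $\phi(x)\ge g(x)+\eps$, then $\phi(x)+su^\sharp(x)\ge g(x)$ because $sA=\eps$. Otherwise $\phi(y)\le g(y)+2\eps$. If $y\in Q$, then $y\in C_+$ and $h'(y)>0$. This gives $w(y)\ge g(y)$ and so $u(y)=0$. Since $u$ also vanishes outside $Q$, it vanishes on all of $B_{N\eta}(x)$. Hence $u^\sharp(x)=0$, and $\phi(x)+su^\sharp(x)\ge g(x)$ again.

\textbf{Step 3: conclusion. } Lemma \ref{lem_glue} at $x_0$ gives $V\le V+s\eps+su^\sharp(x_0)$, that is, $u^\sharp(x_0)\ge-\eps$. By Lemma \ref{lem_reg} (i), $u(x')\ge-2\eps$. Therefore
\[
w(x')\ge\phi(x')-5\eps\ge V-6\eps .
\]
Now (\ref{wclose}) and the choice of $\eps$ give $\uv_{h'}(x')>q$. \eop

\subsection{The singular set}

\noindent\textbf{Proof of Theorem \ref{main}: } We apply Lemma \ref{lem_geo} of the appendix to $U(k,x)=\ov_{h_0+k}(x)$ and $L(k,x)=\uv_{h_0+k}(x)$. To check its cone condition, take $C_\pm$ from Proposition \ref{prop_cone}, and a unit vector $\psi\in\EE$ with $\pm\psi\ge2c_1>0$ on $C_\pm$. If $m$ is large and $m\|k'-k-t\psi\|<t$, then $\pm(k'-k)\ge c_1t$ on $C_\pm$. So the condition holds for $m$ large enough.

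Fix $k$ for which the conclusions of Lemma \ref{lem_geo} hold, and drop the index $h$. We have $\uv^*=\ov$. By Proposition \ref{prop_perron}, $\uv^*$ is a subsolution and $\ov$ is a supersolution, so $\ov$ is a solution. By Lemma \ref{lem_bounds} and Proposition \ref{prop_value}, $v$ and all solutions lie between $\uv$ and $\ov$. Hence they all have the upper envelope $\ov$. This proves (i). The same bounds give (ii) with $\Sigma=\{\uv<\ov\}$, and the traces in (iii).

It remains to show that $\sigma^Tn=0$ at a point of $\Sigma\cap S$ where $\uv$ has trace $\ov$ from the side $n$. To simplify notation let this point be $0$, and suppose that $\sigma_0=\sigma(0,\beta)$ satisfies $\sigma_0^Tn\ne0$. Put $m_0=\uv(0)$ and choose $q\in(m_0,\ov(0))$ with $q-m_0\le1/4$.

Take $\vartheta\in C_b^\infty(\R)$ with $\vartheta(0)=0$, $\vartheta\le0$ on $(-\infty,0]$ and $\vartheta<q-m_0$. These requirements allow $\vartheta''(0)$ to be arbitrarily large, so we can arrange that
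\[
\Phi(y)=\vartheta(\langle y,n\rangle)-\varpi_0(y)\qquad\text{satisfies}\qquad\tr(\sigma_0\sigma_0^TD^2\Phi(0))>0 .
\]
Fix $C$ with $\uv+C\varpi_0W_0\ge m_0-1/8$ on $\R^d$, and put $\varphi_r(y)=\Phi(y/r)-C\varpi_0(y)W_0(y)$. Then $\uv-\varphi_r$ equals $m_0$ at $0$ and exceeds $m_0$ for $|y|\ge r$. So it has a global minimum $c_r\le m_0$ at some $y_r\in B_r(0)$, and $c_r$ is bounded.

Let $y_r/r\to\bar y$ along a sequence $r\to0$. Then $\limsup\uv(y_r)\le m_0+\Phi(\bar y)<q$. The trace property excludes $\langle\bar y,n\rangle>0$. Lower semicontinuity gives $\Phi(\bar y)\ge0$, which forces $\bar y=0$.

After multiplication by $r^2$, the jump integrand of $\Phi(\cdot/r)$ is bounded by $C\min(|z|^2,r|z|)$ for $|z|<1$ and by $Cr^2$ for $|z|\ge1$. Its integral therefore tends to $0$, and
\[
r^2\big(\L^\beta(\varphi_r+c_r)+f^\beta\big)(y_r)\to\tfrac12\tr(\sigma_0\sigma_0^TD^2\Phi(0))>0 .
\]
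Since $y_r\in S$ for small $r$, this contradicts the supersolution property of $\uv$. \eop

\subsection{De facto state constraints}

Under (\ref{SC}) the boundary can be moved outwards everywhere, and the constants become locally uniform.

\begin{proposition}\label{prop_mono}
Assume that $h_0$ is locally Lipschitz and that (\ref{SC}) holds. For $\eps_0>0$ and $R>1$ there are $c,t_0>0$ such that
\[
\ov_{h_0-r}(x_0)\le\uv_{h_0-r-t}(x')+\eps_0
\]
whenever $r\ge1/R$, $|x_0|\le R$, $0<t<t_0$ and $|x'-x_0|\le ct$.
\end{proposition}

\pf Use (\ref{setup}) with $h=h_0-r$, $h'=h-t$ and $\phi=W_0$, and take $s=1$. The constants $N,\eta_0$ depend only on $\eps$ and $\eps_1$. Define $\lambda$, $c$ and $\eta=ct$ as in Proposition \ref{prop_cone}, and let $t_0\le\min(1/R,\eta_0)$. As before, it suffices to check (\ref{twoconds}) when $\dist(x,Q)\le1$.

If $h(x)\le0$, then $h'<0$ on $B_{N\eta}(x)$, so this ball lies in $O$.

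If $h(x)\ge0$, then $h_0\ge r-t/2>0$ on $B_{N\eta}(x)$. On this ball Lemma \ref{lem_bounds} gives $\uv_{h'}\ge\chi=g$, and hence $u\ge\min(g+3\eps-W_0,0)$. For small $t_0$, uniform continuity of $g-W_0$ yields $u^\sharp(x)\ge g(x)-W_0(x)$.

So Lemma \ref{lem_glue} applies. Together with Lemma \ref{lem_reg} (i) it gives
\[
\ov_h(x_0)\le w(x')+3\eps+W_0(x_0)-W_0(x')+\eps_1+\eps_1(2W_0(x_0)+A)/\kappa .
\]
In view of (\ref{wclose}), the claim follows by choosing first $\eps$, then $\eps_1$, and then $t_0$ small. \eop

\noindent\textbf{Proof of Theorem \ref{main2}: } Put $U(r,x)=\ov_{h_0-r}(x)$ and $L(r,x)=\uv_{h_0-r}(x)$ for $r\in(0,\infty)$. We use Lemma \ref{lem_geo} with parameter space $\R$, where Gaussian and Lebesgue null sets coincide. By Proposition \ref{prop_mono}, the pair $L\le U$ satisfies the cone condition in the direction $+1$. So (i)--(iii) follow as in the previous proof.

Because the constants are locally uniform, the pair $-U\le-L$ satisfies the cone condition too, in the direction $-1$. Hence $\ov_*=\uv$ for almost every $r$. Moreover, at $\Hd$-a.e.\ $x\in\Sigma$, every function between $\uv$ and $\ov$ has trace $\uv(x)$ from one of the sides $\pm n(x)$. Since $\uv(x)<\ov(x)$, this side is $-n(x)$. \eop

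\section{Conclusion}

For Lipschitz dynamics under the Lyapunov condition (V4), the elliptic HJBQVI of combined impulse and stochastic control needs no hypothesis at the boundary on almost every domain. It has one usc solution, which is the upper envelope of the value function. Continuity and comparison hold outside a rectifiable set of codimension one, and by Example \ref{ex_dense} this cannot be improved.

Some questions remain. We do not know whether the lower trace exists without condition (\ref{SC}). We have not treated a fixed terminal time; Example \ref{ex_cyl} shows that the conclusion of Theorem \ref{main} can fail for every member of a family of cylinders. True state constraints, which correspond to $g=-\infty$, are also outside our assumptions.

\section{Appendix}

Let $\EE$ be a separable Banach space with a Gaussian measure $\mathbb G$ of full support, and let $\Omega\subset\EE$ be open. We give $\EE\times\R^d$ the norm $\|k\|+|x|$ and identify $\psi\in\EE$ with $(\psi,0)$.

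\begin{lemma}\label{lem_geo}
Let $L\le U$ be real functions on $\Omega\times\R^d$, with $U$ usc in $x$. Assume the following cone condition: for each $\pi\in\Omega\times\R^d$ and $q<U(\pi)$ there are a unit vector $\psi\in\EE$ and an integer $m\ge2$ such that, for $\pi'\in\Omega\times\R^d$,
\begin{equation}\label{cone}
L(\pi')>q\qquad\text{whenever }\ m\|\pi'-\pi-t\psi\|<t\ \text{ for some }t\in(0,1/m).
\end{equation}
Then the following holds for $\mathbb G$-almost every $k\in\Omega$.
\begin{enumerate}[(i)]
\item $L(k,\cdot)^*=U(k,\cdot)$.
\item The set $\Sigma_k=\{x:L(k,x)<U(k,x)\}$ is countably $(d-1)$-rectifiable.
\item At $\Hd$-a.e.\ $x\in\Sigma_k$ there is a unit normal $n$ to $\Sigma_k$ such that $L(k,\cdot)$ and $U(k,\cdot)$ have trace $U(k,x)$ from the side $n$.
\end{enumerate}
\end{lemma}

\pf The Cameron-Martin space of $\mathbb G$ is dense in $\EE$, and translations by its elements preserve null sets \cite{Bo}. After doubling $m$, we may take $\psi$ in (\ref{cone}) from a fixed countable set of Cameron-Martin vectors of norm one. We also take $q$ rational. Let $A(q,\psi,m)$ be the set of all $\pi$ for which (\ref{cone}) holds.

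We use the following fact twice. Let a universally measurable set $\mathcal N\subset\EE$ meet every line in the direction $\psi$ in a Lebesgue null set. Then $\int\mathbb G(\mathcal N+s\psi)\,ds=0$ by Fubini's theorem, and so $\mathbb G(\mathcal N)=0$.

\textbf{Step 1: the upper envelope. } Let $D$ be a ball with rational centre and radius. Let $F$ be the set of $k$ such that $\sup_DL(k,\cdot)\le q$ and $(k,x)\in A(q,\psi,m)$ for some $x\in D$. For $k,k'\in F$, condition (\ref{cone}) forces
\[
m\|k'-k-t\psi\|\ge t\qquad\text{for all }t\in(0,1/m).
\]
This inequality passes to the closure of $F$. The closure therefore meets each line in the direction $\psi$ in a discrete set, and it is null. If $k$ lies in none of these countably many sets, then $U(k,x)>q$ and $x\in D$ imply $\sup_DL(k,\cdot)>q$. This proves (i).

\textbf{Step 2: Lipschitz hypersurfaces. } Let $\mathcal B\subset\Omega\times\R^d$ be an open ball from a countable base, of diameter less than $1/(2m)$, which meets $A=A(q,\psi,m)$. Define
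\[
\Lambda(\pi')=\inf\{m\|\pi'-\pi-t\psi\|-t:\ \pi\in A\cap\mathcal B,\ t\in\R\}.
\]
This function is finite and Lipschitz on $\EE\times\R^d$. It satisfies $\Lambda\le0$ on $A\cap\mathcal B$, and
\begin{equation}\label{shift}
\Lambda(\pi'+s\psi)=\Lambda(\pi')-s .
\end{equation}
If $\pi'\in\mathcal B$ and $\Lambda(\pi')<0$, then $m\|\pi'-\pi-t\psi\|<t$ for some $\pi\in A\cap\mathcal B$ and some $t$. This implies $0<t\le2\|\pi'-\pi\|<1/m$. Hence
\begin{equation}\label{side}
L>q\qquad\text{on }\mathcal B\cap\{\Lambda<0\}.
\end{equation}
We have obtained countably many functions $\Lambda$. If $L(\pi)\le q<U(\pi)$, then $\pi\in A\cap\mathcal B$ for one of those belonging to $q$, and $\Lambda(\pi)=0$ by (\ref{side}).

\textbf{Step 3: slicing. } Fix one $\Lambda$. Let $E_k$ be the set of $x$ at which $\Lambda(k,\cdot)$ vanishes but has no nonzero derivative. The set $\{(k,x):x\in E_k\}$ is Borel. Put $\mathcal N=\{k:\Hd(E_k)>0\}$.

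By Frostman's lemma \cite{Ma}, $k\in\mathcal N$ if and only if $E_k$ carries a probability measure that gives every ball of radius $r$ mass at most $Cr^{d-1}$, for some $C$. So $\mathcal N$ is a projection of a Borel set, and is universally measurable.

By (\ref{shift}), $E_{k+s\psi}$ is the part of the level set $\{\Lambda(k,\cdot)=s\}$ on which $\Lambda(k,\cdot)$ has no nonzero derivative. Rademacher's theorem and the coarea formula \cite{Fe} give $\int\Hd(E_{k+s\psi})\,ds=0$. Hence $\mathbb G(\mathcal N)=0$.

\textbf{Step 4: rectifiability and traces. } Let $k$ avoid all the sets $\mathcal N$. Near a zero at which $\Lambda(k,\cdot)$ has a nonzero gradient, the zero set avoids a double cone around that gradient. Such zeros are covered by countably many Lipschitz graphs \cite[Lemma 15.13]{Ma}. The remaining zeros form an $\Hd$-null set. By Step 2, this proves (ii).

At $\Hd$-a.e.\ $x\in\Sigma_k$, each $\Lambda(k,\cdot)$ that vanishes at $x$ has a nonzero gradient there. By the density theorem on the covering hypersurfaces, we may also assume that all these gradients are normal to $\Sigma_k$. For each rational $q$ between $L(k,x)$ and $U(k,x)$, Step 2 then provides a unit normal
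\[
n_q=-\nabla_x\Lambda(k,x)/|\nabla_x\Lambda(k,x)|.
\]
By (\ref{side}), for each $\theta>0$ we have $L(k,y)>q$ for all $y$ near $x$ with $\langle y-x,n_q\rangle>\theta|y-x|$. One of the two unit normals occurs along a sequence $q\uparrow U(k,x)$. Since $L\le U$ and $U(k,\cdot)$ is usc, this normal satisfies (iii). \eop

\end{document}

% Typesetting correction: in Section 1, the sentence beginning "Jumps and impulses carry a
% discontinuity from" contains stray markup. It should read: "Jumps and impulses carry a
% discontinuity from the boundary into the interior, and no small change of $S$ need remove it
% (Example \ref{ex_dense})."
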